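\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\newcommand{\A}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\g}{\mathfrak g}
\newcommand{\f}{\mathfrak f}
\newcommand{\n}{\mathfrak n}
\newcommand{\m}{\mathfrak m}
\newcommand{\s}{\mathfrak s}
\newcommand{\li}{\mathfrak l}
\newcommand{\kk}{\mathfrak k}
\newcommand{\cc}{\mathfrak c}
\newcommand{\qq}{\mathfrak q}
\newcommand{\ii}{\mathfrak i}
\newcommand{\sll}{\mathfrak{sl}}
\newcommand{\nr}{\mathrm{nr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
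\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\title{Good Lie brackets and the number of controls needed for small-time controllability on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\kappa(G)$ be the least number of unbounded controls with which a left-invariant control-affine system on a connected Lie group $G$ can be small-time controllable. We define an integer $\nu(G)$ from the abelian and simple quotients of $G$ and the first cohomology of its irreducible modules, and prove that $\nu(G)\le\kappa(G)\le\max\{\nu(G),2\}$ for every nontrivial $G$. This determines $\kappa(G)$ when $\nu(G)\ge2$. When $\nu(G)=1$, we prove that one control suffices if the factors of type $SL_2(\R)$ have finite centre and the nilpotent radical satisfies a multiplicity-one condition or a condition on invariant cones. In particular $\kappa=\nu$ for all solvable, all complex and all simple groups. An example with $\nu=1$ and $\kappa=2$ shows that some condition is needed. We also show that, on any connected Lie group, a small-time locally controllable system reaches in arbitrarily small time exactly a subgroup determined by the control directions.
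\end{abstract}

\section{Introduction}
\subsection{The model}
Throughout, $G$ is a nontrivial connected real Lie group and $\g$ is its Lie algebra. Given a drift $a\in\g$ and control directions $b_1,\dots,b_k\in\g$, we consider
\begin{equation}\label{eq:sys}
\dot q(t)=q(t)\Big(a+\sum_{i=1}^k u_i(t)b_i\Big),\qquad q(0)=1,
\end{equation}
with piecewise constant real controls of arbitrary size. We write $\A_T$ for the set of points reached in time at most $T$.

\begin{defi}
System \eqref{eq:sys} is \textbf{small-time controllable} if $\A_T=G$ for all $T>0$. It is \textbf{small-time locally controllable} if $1$ is interior to $\A_T$ for all $T>0$. It is \textbf{bracket generating} if $a,b_1,\dots,b_k$ generate $\g$. We denote by $\kappa(G)$ the least $k$ for which some system \eqref{eq:sys} on $G$ is small-time controllable.
\end{defi}

If the least number of generators of $\g$ is $r$, then $\kappa(G)$ is $r-1$ or $r$. The question is whether the drift, which acts in one direction only and for a vanishing time, can replace a control.

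Agrachev, Kazandjian and Pozzoli \cite{AKP} showed that one control suffices on $SL_2(\R)$ and its finite covers. They contrasted this with compact groups such as $SU(N)$, where the time needed with one control is always positive \cite{AC}. Their result also excludes the universal cover $\widetilde{SL}_2(\R)$. We study what separates these cases on an arbitrary Lie group.

\subsection{Good Lie brackets}
Set $\tau(g)=\inf\{T>0: g\in\overline{\A_T}\}\in[0,\infty]$. The following terminology is adapted from \cite{Agr,AKP}.

\begin{defi}
We call $Y\in\g$ a \textbf{good Lie bracket} if $\tau(e^{tY})=0$ for all $t\in\R$, and \textbf{compatible} if $\tau(e^{tY})\le t$ for all $t\ge0$.
\end{defi}

Let $\li$ be the subalgebra generated by $b_1,\dots,b_k$, and $L$ the corresponding connected subgroup. The ideals $\ii$ such that $\Ad(L)$ is bounded on $\g/\ii$ are stable under intersection. Let $\m$ be the smallest one, and $M$ the corresponding connected subgroup. Neither $L$ nor $M$ depends on the drift.

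\begin{theorem}\label{thm:local}
For every system \eqref{eq:sys}, $\{\tau=0\}\subset\overline{LM}$. If the system is small-time locally controllable, then
\[
\bigcap_{T>0}\A_T=\{\tau=0\}=\overline{LM},
\]
and the good Lie brackets form the Lie algebra of this group. In particular, \eqref{eq:sys} is small-time controllable if and only if it is small-time locally controllable and $LM$ is dense.
\end{theorem}

For compact $G$ one has $M=\{1\}$, and the first statement is the usual speed limit. The ideal $\m$ comes from Moore's description of the Mautner phenomenon for unitary representations \cite{Moo}, of which Theorem \ref{thm:local} is a control-theoretic analogue. Our proof follows an approach to homogeneous metric spaces used by Berestovskii \cite{Ber}. A sufficient condition of another kind, valid on manifolds and assuming that certain quadratic brackets are good, was recently obtained in \cite{BP}.

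\subsection{The number of controls}
Modules are real and finite-dimensional. Let $\mathfrak r$ be the radical of $\g$, $\s$ a Levi subalgebra, and $\n=[\g,\mathfrak r]$ the nilpotent radical, with connected subgroup $N$. A Lie group is called simple if its Lie algebra is simple.

A \emph{cocycle} with values in a module $V$ is a linear map $c:\g\to V$ such that $c([Y,Z])=Yc(Z)-Zc(Y)$. The quotient of the space of cocycles by the \emph{coboundaries} $Y\mapsto Yv$ is $H^1(\g,V)$. Let $\V$ be the set of isomorphism classes of nontrivial irreducible modules with $H^1(\g,V)\ne0$. These modules are quotients of $\n$ (Lemma \ref{lem:cocycle}), so they are finitely many and $G$ acts on them. If $\n$ has a complementary subalgebra, then $H^1(\g,V)=\Hom_\g(\n,V)$.

An irreducible module is \emph{bounded} if $G$ preserves a Euclidean norm on it. It is \emph{conical} if $G$ preserves a nonzero closed convex cone containing no line. A nontrivial irreducible module cannot be both, since averaging would give a fixed vector.

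\begin{defi}
We denote by $\nu(G)$ the largest of the following integers.
\begin{itemize}
\item The integer $\nu_{\rm ab}$, equal to $\dim\g/[\g,\g]-1$ if some hyperplane containing $[\g,\g]$ generates a dense subgroup of $G$, and to $\dim\g/[\g,\g]$ otherwise.
\item The integer $\nu_{\rm s}$, equal to $2$ if $G$ has a quotient that is compact simple or isomorphic to $\widetilde{SL}_2(\R)$, and to $1$ otherwise.
\item For each $V\in\V$, with $\eta_V=\dim H^1(\g,V)/\dim V$, the integer
\[
\nu_V=\begin{cases}\lceil\eta_V\rceil+1&\text{if $V$ is bounded,}\\ \lfloor\eta_V\rfloor+1&\text{if $V$ is conical,}\\ \lceil\eta_V\rceil&\text{otherwise.}\end{cases}
\]
\end{itemize}
\end{defi}

\begin{theorem}\label{thm:number}
For every nontrivial connected Lie group,
\[
\nu(G)\le\kappa(G)\le\max\{\nu(G),2\}.
\]
Thus, for $k\ge2$, the group $G$ carries a small-time controllable system with $k$ controls if and only if $k\ge\nu(G)$.
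\end{theorem}

\subsection{Small-time controllability with a scalar input}
It remains to consider $\nu(G)=1$. For irreducible $V$, let $D_V$ be the division algebra $\End_\g V$. We call $G$ \emph{multiplicity-free} if $\dim_{D_V}H^1(\g,V)=1$ for all $V\in\V$. This holds if no $V\oplus V$ with $V\in\V$ is a quotient of $\n$.

\begin{theorem}\label{thm:scalar}
Assume that $\nu(G)=1$, and that each ideal of $\s$ isomorphic to $\sll_2(\R)$ generates a subgroup with finite centre. Then $\kappa(G)=1$ in each of the following cases:
\begin{enumerate}
\item[(i)] $G$ is multiplicity-free;
\item[(ii)] no nontrivial composition factor of the module $\n$ is conical.
\end{enumerate}
On the other hand, there is a simply connected linear group with $\nu=1$ and $\kappa=2$.
\end{theorem}

For a general group with $\nu=1$ outside these hypotheses, we do not decide between $\kappa=1$ and $\kappa=2$. In several classes the answer is complete.

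\begin{cor}\label{cor}
\begin{enumerate}
\item[(a)] If $G$ is solvable, complex or simple, then $\kappa(G)=\nu(G)$. A simple group has $\kappa=1$ unless it is compact or isomorphic to $\widetilde{SL}_2(\R)$.
\item[(b)] Let $G$ be multiplicity-free, and linear or simply connected. Then $\kappa(G)=1$ if and only if none of the following is a quotient of $G$: a compact simple group, $\widetilde{SL}_2(\R)$, the group $SE(2)$ of plane motions, the connected affine group of the line, $\R\times\T$, $\T^3$.
\end{enumerate}
\end{cor}

Among simple groups, the two exceptions met in \cite{AKP} are therefore the only ones. The connected Poincar\'e group has $\kappa=1$, while $SE(3)$ has $\kappa=2$.

The closest earlier results concern controllability with no constraint on time. Jurdjevic and Kupka \cite{JK} gave sufficient conditions on semisimple groups with finite centre, and we use their method of enlarging a system by conjugation, convexity and periodicity. For simple groups with finite centre, a small-time controllable pair can be extracted from that method, and we do not claim this special case as new. The role of non-real eigenvalues for scalar inputs on solvable groups is known from \cite{Sac,Mit}. Controllability is lifted through nilpotent or vector subgroups in \cite{BJKS,Law}. Our way of adjusting generators is modelled on an argument of Gasch\"utz for finite groups \cite{Gas}.

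\subsection{Consequences for harmonic oscillators}
Let $H_d$ be the Heisenberg group of dimension $2d+1$. In \cite{AKP}, the group $SL_2(\R)\ltimes H_d$ of the isotropic oscillator is controlled in small time with $d+2$ controls. Its only nontrivial composition factor in $\n$ is $V=\R^2$, which is neither bounded nor conical, and $\eta_V=d/2$. Theorems \ref{thm:number} and \ref{thm:scalar}(ii) give
\[
\kappa\big(SL_2(\R)\ltimes H_d\big)=\lceil d/2\rceil .
\]

The larger group $Mp_{2d}(\R)\ltimes H_d$, where $Mp_{2d}(\R)$ is the metaplectic group, is multiplicity-free with $\nu=1$. Its Lie algebra consists of the real polynomials of degree at most two on $T^*\R^d$. By Theorem \ref{thm:scalar}(i), for every $d$ there are two such polynomials $A,B$ with the following properties. Every Gaussian unitary on $L^2(\R^d)$ is the exact propagator, in arbitrarily small time, of
\[
i\partial_t\psi=(A^w+u(t)B^w)\psi
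\]
for some scalar control $u$, where $w$ denotes Weyl quantization. Similarly, the Liouville equation with Hamiltonian $A+u(t)B$ transports densities by any affine symplectic map in arbitrarily small time. In these statements the control Hamiltonians may depend on the momenta, unlike those of \cite{AKP}.

\medskip
Section \ref{sec:comp} collects the properties of compatible elements. Sections \ref{sec:local}, \ref{sec:number} and \ref{sec:scalar} contain the proofs of the three theorems, and the corollary is proved at the end.

\section{Compatible elements and balanced drifts}\label{sec:comp}
The function $\tau$ is lower semicontinuous and satisfies $\tau(gg')\le\tau(g)+\tau(g')$. Hence
\[
F=\{g:\tau(g)=\tau(g^{-1})=0\}
\]
is a closed subgroup. Its Lie algebra $\f$ is the set of good Lie brackets, and we write $F^0$ for its identity component. Let $\CC$ be the set of compatible elements, and let $\W=\{Y:\tau(e^{tY})=0\text{ for all }t\ge0\}$. Semicontinuity and the Trotter formula give the following standard rules (compare \cite{JK,Agr,AKP}):
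\begin{itemize}
\item $\CC$ is closed, convex and $\Ad(F)$-invariant, and $\CC+\f=\CC$;
\item if $Y_n\in\CC$, $\varepsilon_n\downarrow0$ and $\varepsilon_nY_n\to Y$, then $Y\in\W$;
\item $\W\cap-\W=\f$, so the direction of any affine line in $\CC$ belongs to $\f$.
\end{itemize}
Since $a+\sum u_ib_i\in\CC$ for all $u$, we have $L\subset F$.

A controllable system is bracket generating. For a bracket generating system, every $\A_T$ has interior points by Krener's theorem \cite[Chapter 8]{AS}. The product of a dense set and a nonempty open set is $G$. Thus a bracket generating system with $\tau\equiv0$ is small-time controllable.

\begin{defi}
Let a group $P$ act linearly on $E$. A vector $v\in E$ is \textbf{balanced} for $P$ if every linear form that is nonnegative on $Pv$ vanishes on $Pv$. Equivalently, $0$ lies in the relative interior of $\conv(Pv)$.
\end{defi}

A vector balanced for a subgroup of $P$ is balanced for $P$. For an endomorphism $X$ of $E$, let $E_\nr(X)$ be the real subspace corresponding to the generalized eigenspaces with non-real eigenvalues.

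\begin{lemma}\label{lem:balanced}
Suppose that the image of $P$ contains a compact connected group $K$, with Lie algebra $\kk$, and a group $e^{\R X}$ commuting with $K$. Then every $v\in\kk E+E_\nr(X)$ is balanced for $P$.
\end{lemma}
\begin{proof}
Let $\xi\ge0$ on $Pv$, and let $g\in P$. The $K$-average of $v$ lies in $E_\nr(X)$. Hence $\varphi(t)=\int_K\xi(ge^{tX}kv)\,dk$ is a nonnegative exponential polynomial with no real exponent. Suppose $\varphi\neq0$. After division by its dominant term $t^je^{\rho t}$, it equals a nonzero trigonometric polynomial of mean zero, up to $o(1)$ as $t\to+\infty$. It then takes negative values. So $\varphi=0$, the integrand vanishes, and $\xi(gv)=0$.
\end{proof}

The next lemma is an infinitesimal counterpart of Theorem \ref{thm:local}. It allows a residual drift $\zeta$, which is needed when $G$ has a dense subgroup of codimension one.

\begin{lemma}\label{lem:filtration}
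Suppose that \eqref{eq:sys} is bracket generating and that $a\in\zeta+\alpha+\f$, where $[\zeta,\f]\subset\f$ and $\alpha$ is balanced for $\Ad(F^0)$. Then $F^0$ acts boundedly on every composition factor of $\g/\f$.
\end{lemma}
\begin{proof}
The group $F^0$ fixes $\zeta$ modulo $\f$, so $\zeta+\conv(\Ad(F^0)\alpha)\subset\CC$. Therefore
\[
\Omega=\{Y:\zeta+Y\in\CC\text{ and }\zeta-Y\in\CC\}
\]
contains a positive multiple of $\alpha$. This set is closed, convex, symmetric, and invariant under $\Ad(F^0)$ and under translations by $\f$. Every line in it has its direction in $\f$, so $\Omega/\f$ is compact.

Put $E_0=\f$, $E_1=\Span\Omega+\R\zeta$ and $E_{j+1}=E_j+[E_1,E_j]$ for $j\ge1$. These spaces are $F^0$-invariant, and the action on $E_1/E_0$ is bounded. The bracket induces equivariant surjections
\[
(E_1/E_0)\otimes(E_j/E_{j-1})\longrightarrow E_{j+1}/E_j ,
\]
so the action on every $E_{j+1}/E_j$ is bounded. Since $E_1$ contains $a$ and the $b_i$, we have $E_j=\g$ for large $j$.
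\end{proof}

We shall also use the nilpotent case of a theorem of Lawson \cite{Law}.

\begin{prop}\label{prop:lawson}
A proper subsemigroup with nonempty interior of a connected, simply connected nilpotent Lie group is contained in $\{\chi\ge0\}$, for some nonzero continuous homomorphism $\chi$ to $\R$.
\end{prop}

\section{Proof of Theorem \ref{thm:local}}\label{sec:local}
Suppose that $G$ acts by isometries on a Riemannian manifold and that $L$ fixes a point $o$. For every control, the curve $q(t)o$ has constant speed $|a\cdot o|$. Hence
\begin{equation}\label{eq:speed}
\tau(g)=0\quad\Longrightarrow\quad go=o .
\end{equation}
The group $\overline{LM}$ acts boundedly on $\g/\m$, and so on the tangent space of $G/\overline{LM}$ at the base point. This homogeneous space therefore has an invariant Riemannian metric, and \eqref{eq:speed} proves the first statement.

Assume now small-time local controllability. Then $\tau$ is finite and tends to $0$ at the identity, so it is continuous by subadditivity. The formula
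\[
d(gF,g'F)=\tau(g^{-1}g')+\tau(g'^{-1}g)
\]
defines a continuous $G$-invariant distance on $G/F$. Let $d'(x,y)$ be the infimum of the $d$-diameters of paths from $x$ to $y$ in the manifold $G/F$. This is again a continuous invariant distance. It induces the manifold topology, because $d(x,\cdot)$ has a positive minimum on the boundary of each compact coordinate ball centred at $x$.

We use two classical results. The isometry group of a connected locally compact metric space is locally compact and second countable, with compact stabilizers \cite[Chapter I, Theorem 4.7]{KN}. A second countable locally compact group acting effectively and transitively on a connected manifold is a Lie group \cite[Section 6.3]{MZ}.

Thus the isometry group $\mathcal I$ of $(G/F,d')$ is a Lie group, and the continuous homomorphism $G\to\mathcal I$ sends $L$ into a compact subgroup. Let $\ii\subset\f$ be the Lie algebra of its kernel. Since $\g/\ii$ embeds in the Lie algebra of $\mathcal I$, the group $\Ad(L)$ is bounded on $\g/\ii$. Hence $\m\subset\ii$ and $\overline{LM}\subset F$.

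Finally, if $\tau(g)=0$, the neighbourhood $g\A_T^{-1}$ of $g$ meets $\A_T$. So $g\in\A_{2T}$ for all $T>0$. \qed

\section{Proof of Theorem \ref{thm:number}}\label{sec:number}
\subsection{Cocycles and cones}
Recall that $\n$ acts trivially on irreducible modules, that $\g/\n$ is reductive, and that the kernel of a cocycle is a subalgebra. For $V\in\V$, the cocycles form a $D_V$-vector space of real dimension $(\eta_V+1)\dim V$.

\begin{lemma}\label{lem:cocycle}
\begin{enumerate}
\item[(a)] Let $V$ be nontrivial and irreducible. Restriction maps cocycles to $\Hom_\g(\n,V)$, and its kernel consists of the coboundaries.
\item[(b)] For each $V\in\V$, choose cocycles that are $D_V$-independent modulo coboundaries. Then all the chosen cocycles take arbitrary prescribed values at a suitable element of $\n$.
\item[(c)] If $\qq$ is a proper subalgebra with $\qq+\n=\g$, then some cocycle with values in some $V\in\V$ vanishes on $\qq$ and maps $\n$ onto $V$.
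\item[(d)] Suppose that $y_1,\dots,y_p\in\g$ have no common nonzero null vector in any $V\in\V$. One can add elements of $\n$ to them so that $c\mapsto(c(y_1),\dots,c(y_p))\in V^p$ has maximal rank on cocycles, for every $V\in\V$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Equivariance follows from the cocycle identity. The statement on the kernel is the vanishing of $H^1(\g/\n,V)$, which holds for a nontrivial irreducible module of a reductive algebra \cite[Theorem 10]{HS}.

(b) The chosen cocycles define a module map from $\n$ to a direct sum of irreducible modules. If it were not onto, a nonzero homomorphism to some $V$ would kill its image. This would be a $D_V$-linear relation between the restrictions, contrary to (a).

(c) We may take $\qq$ maximal. Let $\ii\subset\n$ be minimal among the ideals of $\g$ not contained in $\qq$. Then $\g=\qq+\ii$. Also $[\ii,\ii]\subset\qq$, since $\ii$ is nilpotent. So $\qq\cap\ii$ is an ideal, and $V=\ii/(\qq\cap\ii)$ is irreducible. The projection $\g\to V$ along $\qq$ is a cocycle. It does not vanish on $\n\subset[\g,\g]$, so $V$ is nontrivial and the cocycle is not a coboundary.

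(d) The evaluation map is injective on coboundaries, where it is unchanged by adding elements of $\n$. By (b), it can be prescribed freely on a $D_V$-basis of a complement, for all $V$ at once.
\end{proof}

Fix a Cartan decomposition $\s=\kk\oplus\mathfrak p$. In any module, $\kk$ generates a compact group $K$. On an irreducible module $V$, the radical acts through the centre of $D_V$, that is, by real or complex scalars. The following criterion is classical \cite{Vin}.

\begin{lemma}\label{lem:cone}
An irreducible module $V$ is conical if and only if $\mathfrak r$ acts by real scalars and $V^K\neq0$. In that case $\dim V^K=1$ and $D_V=\R$.
\end{lemma}
\begin{proof}
The exponentials of a non-real scalar include a negative number, and the $K$-average of a nonzero vector in a cone without lines is nonzero. This proves necessity.

Conversely, take a scalar product for which $\kk$ is skew and $\mathfrak p$ is symmetric. For $0\ne v\in V^K$, the Cartan decomposition gives $\langle gv,v\rangle>0$ for all $g$. So the closed convex cone generated by $Gv$ is not $V$. Its largest subspace is invariant, hence zero.

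Finally, the solvable factor in an Iwasawa decomposition has a real eigenvector $w$, so $V=\Span Kw$. Thus $V^K$ is spanned by the average of $w$. This line is preserved by $D_V$, which must be $\R$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}
Let \eqref{eq:sys} be small-time controllable. The same then holds on every quotient group. By Theorem \ref{thm:local}, $k\ge1$. The ideal $\li+[\g,\g]$ has codimension at most one. It contains $\li+\m$, so it generates a dense subgroup. Hence $k\ge\nu_{\rm ab}$.

Suppose that $k=1$. On a compact simple group, $M$ is trivial and $\overline L$ is abelian, contrary to Theorem \ref{thm:local}. The same applies on $\widetilde{SL}_2(\R)$ if $b_1$ is elliptic or zero. Otherwise $b_1$ vanishes at a point of the universal cover $\R$ of the projective line. The value of the vector field $a+ub_1$ at this point does not depend on $u$. So some half-line is forward invariant for all controls, and the system is not controllable. Hence $k\ge\nu_{\rm s}$.

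Let $V\in\V$, with linear action $\rho$. A cocycle $c$ defines an affine action on $V$ of the universal cover of $G$, with generators $v\mapsto Yv+c(Y)$. An element in the kernel of the covering acts by a translation that commutes with the action. Its vector is $\rho$-fixed, hence zero. So $G$ itself acts. If $c$ vanishes on the $b_i$, every trajectory satisfies
\begin{equation}\label{eq:affine}
q(T)\cdot0=\int_0^T\rho(q(t))\,c(a)\,dt .
\end{equation}

Evaluation at $(a,b_1,\dots,b_k)$ is injective on cocycles, so $\eta_V\le k$. If $V$ is bounded and $c$ vanishes on the $b_i$, then $G$ fixes $0$ by \eqref{eq:speed}, and $c=0$. In this case $\eta_V+1\le k$.

If $V$ is conical and $\eta_V=k$, evaluation is bijective. Choose $c$ with all $c(b_i)=0$ and with $c(a)\ne0$ in the cone. By \eqref{eq:affine}, the orbit $G\cdot0$ lies in the cone. This contradicts $e^{-ta}\cdot0=-tc(a)+O(t^2)$. So $\eta_V<k$ for conical $V$, and we have proved $k\ge\nu(G)$.

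\subsection{A controllability criterion}
Fix an ideal $\g_0\supset[\g,\g]$ with $\dim\g_0/[\g,\g]=\nu_{\rm ab}$ that generates a dense subgroup $G_0$. It is $\g$ or a hyperplane. By density, $G$-modules have the same submodules, homomorphisms, invariant norms and invariant closed cones for $G_0$ as for $G$.

\begin{lemma}\label{lem:zeta}
Let $\qq$ be a subalgebra with $\qq+[\g,\g]=\g_0$. There is $\zeta$ with $\g=\g_0\oplus\R\zeta$ such that $\ad\zeta$ preserves every subspace preserved by $\ad\qq$, and kills every vector killed by $\ad\qq$.
\end{lemma}
\begin{proof}
If $\g_0=\g$, take $\zeta=0$. Otherwise let $\hat\qq$ be the algebraic hull of $\ad\qq$. Its elements have the two required properties. The derived algebra $\ad[\g,\g]$ is algebraic and is normalized by $\hat\qq$, so their sum is algebraic \cite[\S7]{Bor}. The corresponding closed linear group contains $\Ad(G_0)$, hence $\Ad(G)$. Thus any element outside $\g_0$ can be changed by an element of $[\g,\g]$ so that its adjoint lies in $\hat\qq$.
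\end{proof}

\begin{prop}\label{prop:criterion}
In the situation of Lemma \ref{lem:filtration}, assume that $\f+\n\supset\g_0$ and $\g=\g_0+\R\zeta$. Assume also that no nonzero cocycle with values in a bounded $V\in\V$ vanishes on $\li$. Then \eqref{eq:sys} is small-time controllable.
\end{prop}
\begin{proof}
Suppose that the subalgebra $\f+\R\zeta$ is proper. Lemma \ref{lem:cocycle}(c) gives a cocycle vanishing on it, which induces an $\f$-equivariant surjection $\g/\f\to V\in\V$. Since $F^0N$ is dense and $N$ acts trivially, $V$ is irreducible for $F^0$. By Lemma \ref{lem:filtration} it is bounded for $F^0$, hence for $G$. This contradicts the assumption.

So $\f+\R\zeta=\g$, and $\f$ is an ideal of codimension at most one. It contains $[\g,\g]\supset\n$, hence $\g_0$. Since $F$ is closed, $F=G$.
\end{proof}

\subsection{The upper bound}
Let $k=\max\{\nu(G),2\}$. The algebra $\g_0/\n$ is the sum of a semisimple algebra and a centre of dimension $\nu_{\rm ab}\le k$. The semisimple part has two generators \cite{Kur}. Choose $k$ elements whose semisimple components generate that part and whose central components span the centre. The subalgebra they generate has the semisimple part as its derived algebra, so it is all of $\g_0/\n$.

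Lift these elements to $b_1,\dots,b_k\in\g_0$ and adjust them by Lemma \ref{lem:cocycle}(d). Then $\li+\n=\g_0$. Let $\mathcal Z_V$ be the $D_V$-space of cocycles vanishing on $\li$. It contains no nonzero coboundary, and
\[
\dim\mathcal Z_V=\max\{0,\eta_V+1-k\}\dim V .
\]
As $k\ge\nu_V$, this dimension is $0$ for bounded $V$, less than $\dim V$ for conical $V$, and always at most $\dim V$.

Take $\zeta$ from Lemma \ref{lem:zeta} with $\qq=\li$. It normalizes $\li$, and it normalizes $\f$ whatever the drift. For $c\in\mathcal Z_V$ and $Y\in\li$ we have $Yc(\zeta)=c([Y,\zeta])=0$, so $c(\zeta)=0$.

We may choose $\s$ inside $\li$. The centralizer of $\s$ in $\li$ maps onto the centre of $\g_0/\n$. A generic element $X$ of this centralizer acts by a non-real scalar on each $V\in\V$ on which that centre does not act by real scalars. For a module $E$, set
\[
E^\flat=\kk E+E_\nr(X).
\]
A surjective module map $E\to E'$ sends $E^\flat$ onto $E'^\flat$. By Lemma \ref{lem:cone}, applied to $\g_0$, we have $V^\flat=V$ if $V$ is not conical. If $V$ is conical, then $V^\flat$ is a hyperplane and $D_V=\R$. In both cases $\dim_{D_V}\mathcal Z_V\le\dim_{D_V}V^\flat$.

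Choose a $D_V$-basis of each $\mathcal Z_V$. By Lemma \ref{lem:cocycle}(b), there is $\alpha\in\n^\flat$ at which each of these bases takes $D_V$-independent values. Set $a=\zeta+\alpha$. No nonzero element of any $\mathcal Z_V$ vanishes at $a$, so the system is bracket generating by Lemma \ref{lem:cocycle}(c). The vector $\alpha$ is balanced for $\Ad(L)$ by Lemma \ref{lem:balanced}. Proposition \ref{prop:criterion} now gives small-time controllability. \qed

\section{Proof of Theorem \ref{thm:scalar}}\label{sec:scalar}
\subsection{A lemma on $SL_2$}
We use triples $(e,h,f)$ with $[h,e]=2e$, $[h,f]=-2f$ and $[e,f]=h$. The \emph{average} of a vector in an $\sll_2(\R)$-module is taken over the circle generated by $e-f$.

\begin{lemma}\label{lem:sl2}
Let $S$ be a connected group with Lie algebra $\sll_2(\R)$ and finite centre, and let $G_1=S\ltimes N_1$ with $N_1$ simply connected and nilpotent. Let $\beta\in\n_1$ have $h$-weight $2$ and average zero. Assume that the $\sll_2(\R)$-module generated by $\beta$ generates the Lie algebra $\n_1$. Then the semigroup $\Sigma$ generated by $e^{t(e+\beta)}$ and $e^{-tf}$, $t\ge0$, is $G_1$.
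\end{lemma}
\begin{proof}
We first show that $e+\beta$ and $f$ generate $\g_1$, whose nilpotent radical is $\n_1$. Otherwise, Lemma \ref{lem:cocycle}(c) gives a cocycle vanishing at both and nonzero on $\n_1$. By Whitehead's lemma it has the form $Y\mapsto\pi(Y)-Yv$, where $\pi$ is a cocycle vanishing on $\sll_2(\R)$. Then $fv=0$ and $ev=\pi(\beta)$. As $v$ is a sum of lowest weight vectors, $ev$ has no component of weight $2$. So $\pi(\beta)=0$ and $\pi=0$, a contradiction. It follows that $\Sigma$ has interior points.

In $G_1/[N_1,N_1]$, the element $e+\beta-f$ generates a periodic group, because $S$ has finite centre and $\beta$ has average zero. So does $e+\beta-4f$, which is conjugate to $2(e+\beta-f)$ under $e^{\R h}$. The closure of the image of $\Sigma$ contains these two groups, and they generate the quotient. The image of $\Sigma$ is therefore dense, and the interior of $\Sigma$ maps onto the quotient.

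Hence $\Sigma\cap N_1$ has interior points in $N_1$ and maps onto $N_1/[N_1,N_1]$. By Proposition \ref{prop:lawson} it equals $N_1$, and so $\Sigma=G_1$.
\end{proof}

\subsection{Choice of the control direction}
Assume that $\nu(G)=1$. Then no $V\in\V$ is bounded or one-dimensional, and
\[
\s=\s_1\oplus\dots\oplus\s_p\oplus\s',\qquad \s_i=\Span\{e_i,h_i,f_i\}\cong\sll_2(\R),
\]
where the simple ideals of $\s'$ are noncompact and not isomorphic to $\sll_2(\R)$. Write $\g_0=[\g,\g]\oplus\R X$, where $X$ commutes with $\s$ and may be zero. Take $\zeta$ from Lemma \ref{lem:zeta} with $\qq=\R X$. It commutes with $\s$ and $X$, and
\[
\g=\cc\ltimes\n,\qquad\cc=\s\oplus\R X\oplus\R\zeta .
\]

Each simple ideal of $\s'$ contains commuting nonzero elements $P\in\mathfrak p$ and $Q\in\kk$. Indeed, if the ideal is not split, a maximal abelian subspace of its $\mathfrak p$-part has a nonzero centralizer in its $\kk$-part. If it is split, its rank is at least two. We then take $Q=e_\gamma-e_{-\gamma}$ and $P\in\ker\gamma$, for a root $\gamma$ of a split Cartan subalgebra.

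Let $\mathfrak t'$ be a Cartan subalgebra of $\s'$ containing all these elements. The root spaces on which a given $P$ or $Q$ is nonzero generate a subalgebra normalized by $\mathfrak t'$ and by the other root spaces, hence an ideal. Therefore the non-real root spaces generate $\s'_\C$, and so do the non-imaginary ones.

Let $\mathfrak t=\Span\{h_1,\dots,h_p\}\oplus\mathfrak t'\oplus\R X$. By \emph{weights} we mean $0$ and the linear forms $\omega:\mathfrak t\to\C$ given by the joint generalized eigenspaces of $\mathfrak t$ in $\g_\C$. We choose
\[
b=\sum_{i=1}^p\lambda_ih_i+b'+\lambda X,\qquad b'\in\mathfrak t',\quad\lambda\ne0,
\]
so that the following hold, where $b^{>i}=b-\sum_{j\le i}\lambda_jh_j$:
\begin{enumerate}
\item[(W1)] distinct weights take distinct values at $b$;
\item[(W2)] $\omega(b)$ is real (resp. imaginary) only if all values of $\omega$ are real (resp. imaginary);
\item[(W3)] $|\omega(b^{>i})|<\lambda_i$ for all $i$ and all weights $\omega$.
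\end{enumerate}
Condition (W3) defines a nonempty open set, and the other conditions remove finitely many proper subspaces.

The nilpotent part of $\ad b$ is that of $\lambda\ad X$. With (W1), this shows that $\ad X$ is a polynomial in $\ad b$. Consequently $[\zeta,\f]\subset\f$ for every system that has $b$ as a control direction.

Choose $a'\in\s'_\nr(b)$ with a nonzero component on every non-real root space, and set
\[
a_0=\zeta+a'+\sum_{i=1}^p(e_i-f_i).
\]
By (W1), polynomials in $\ad b$ separate the root components of $a_0$. So $a_0$ and $b$ generate $\cc$.

\subsection{Proof in case (i)}
\emph{Step 1: choice of the drift.} For each $V\in\V$ we choose a vector
\begin{equation}\label{eq:v}
v_V\in V\setminus a_0V_0,\qquad\text{where }V_0=\ker b|_V .
\end{equation}
By (W1), $V_0$ is the zero weight space.

Suppose first that $V$ has a non-real weight. We claim that $\dim V_0<\dim V_\nr(b)$, so that we can take $v_V\in V_\nr(b)$. This is clear if $V_0=0$. Otherwise $X$ acts trivially, so $\s'$ acts nontrivially and has no fixed vector. A vector of weight zero killed by a root vector $e_\gamma$ is also killed by $e_{-\gamma}$. Hence the map $v\mapsto\sum_{\operatorname{Im}\gamma(b)>0}e_\gamma v$ is injective on $(V_0)_\C$. Its image lies in a subspace of $V_\nr(b)_\C$ of half the dimension, which proves the claim.

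Suppose now that all weights of $V$ are real. The elements $Q$ act trivially, hence so does $\s'$, and $X$ acts by a real scalar. As $\dim V>1$, some $\s_i$ acts nontrivially. We call the least such $i$ the \emph{index} of $V$. As an $\s_i$-module, $V$ is a sum of copies of the space of binary forms of some degree $m\ge1$. Let $\mu$ be an eigenvalue of $b^{>i}$ on $V$. Take $v_V\ne0$ in the corresponding eigenspace, of $h_i$-weight
\[
\ell=\begin{cases}1&\text{if $m$ is odd,}\\ 0&\text{if }m\equiv2\pmod 4,\\ 2&\text{if $4$ divides $m$ and }\mu\le0,\\ -2&\text{if $4$ divides $m$ and }\mu>0.\end{cases}
\]
For $0\ne v\in V_0$, the vector $a_0v$ has nonzero components of both $h_i$-weights $\pm2$. So \eqref{eq:v} holds. This choice has two further properties:
\begin{itemize}
\item the monomial $x^{(m+\ell)/2}y^{(m-\ell)/2}$ has an odd exponent, so its average is zero;
\item by (W3), the eigenvalue $\ell\lambda_i+\mu$ of $b$ on $v_V$ lies in $(-2\lambda_i,2\lambda_i]$, and equals $2\lambda_i$ only if $\ell=2$.
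\end{itemize}

Under $\s\oplus\R X$, the module $\n$ is a direct sum of blocks, one for each isomorphism type of composition factor. Let $\n_V$ be the block of type $V$. Fix a surjective $\g$-module map $\pi_V:\n\to V$, which vanishes on the other blocks. Lift $v_V$ to $\alpha_V\in\n_V$. In the first case take the lift in $\n_\nr(b)$. In the second, take it in the generalized eigenspace of $\ad b$ for $\ell\lambda_i+\mu$; it then has $h_i$-weight $\ell$ by (W1).

Let $\alpha'$ be the sum of the lifts of the first kind, and $\alpha_i$ the sum of those of index $i$. We take the control direction $b$ and the drift
\[
a=a_0+\alpha'+\sum_{i=1}^p\alpha_i .
\]
Extended by zero on $\cc$, the map $\pi_V$ is a cocycle. It spans $H^1(\g,V)$ over $D_V$, since $G$ is multiplicity-free. If $a$ and $b$ did not generate $\g$, Lemma \ref{lem:cocycle}(c) would give a cocycle $Y\mapsto\pi_V(Y)-Yv$ vanishing at both. Then $v\in V_0$ and $v_V=a_0v$, contrary to \eqref{eq:v}. So the system is bracket generating.

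\medskip\noindent
\emph{Step 2: removing the oscillating terms.} By Lemma \ref{lem:balanced}, $a'+\alpha'$ is balanced for $\Ad(L)$. Hence it is killed by some convex combination $\Pi$ of maps $\Ad(e^{tb})$. The map $\Pi$ preserves the blocks and the generalized eigenspaces of $\ad b$. On those with real eigenvalue it has positive spectrum. Thus
\[
\Pi a=\zeta+\sum_{i=1}^p(r_ie_i-s_if_i+\Pi\alpha_i)\in\CC,\qquad r_i,s_i>0,
\]
and $\Pi\alpha_V$ has the two properties listed above for each $V$ with real weights.

\medskip\noindent
\emph{Step 3: $\s_i\subset\f$ and $\Pi\alpha_i\in\f$ for every $i$.} Assume this for all smaller indices. Then
\[
Y=r_ie_i-s_if_i+\Pi\alpha_i+R\in\CC,
\]
where $R$ commutes with $\s_1,\dots,\s_i$. By (W3), the eigenvalues of $\ad b$ occurring in $R$ have modulus less than $\lambda_i$. As $t\to+\infty$, we have $e^{-2\lambda_it}\Ad(e^{-tb})Y\to-s_if_i$. So $-f_i\in\W$.

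Let $\phi_t$ be the unipotent part of $\Ad(e^{tb})$. It is an automorphism of $\g$, polynomial in $t$, that fixes $\s$ pointwise. For some $\delta>0$,
\[
Y_t:=r_i^{-1}e^{-2\lambda_it}\Ad(e^{tb})Y=\phi_t\big(e_i+\beta+O(e^{-\delta t})\big),
\]
where $\beta\in\n$ has $h_i$-weight $2$ and average zero. The vectors $Y_t$ need not converge, so we pass to the limit in the group instead.

Let $S_i\subset G$ be the subgroup generated by $\s_i$, and let $g\in S_i$. Form the abstract group $G_1=S_i\ltimes N_1$ of Lemma \ref{lem:sl2} from $\beta$. In $G_1$ we have $g=w(e_i+\beta,-f_i)$, where $w(Z,Z')$ is a fixed finite product of exponentials of nonnegative multiples of $Z$ and $Z'$. The restriction of $\phi_t$ to $\g_1$ integrates to a homomorphism $G_1\to G$ that is the inclusion on $S_i$. Hence $w(\phi_t(e_i+\beta),-f_i)=g$ in $G$.

In the universal cover of $G$, for small $Z\in\g$,
\[
w(e_i+\beta+Z,-f_i)=w(e_i+\beta,-f_i)\exp(O(|Z|)).
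\]
Applying $\phi_t$ and projecting to $G$, we obtain
\[
w(Y_t,-f_i)=g\exp\big(\phi_t\,O(e^{-\delta t})\big)\longrightarrow g .
\]
On the other hand $\tau(w(Y_t,-f_i))=O(e^{-2\lambda_it})$, since $\Ad(e^{tb})Y\in\CC$. So $\tau(g)=0$, and $S_i\subset F$.

It follows that $R+\Omega\subset\CC$, where $\Omega=\conv(\Ad(S_i)\Pi\alpha_i)$. The vector $\Pi\alpha_i$ has average zero, so $\Omega$ is a neighbourhood of $0$ in its span $E$, by Lemma \ref{lem:balanced}. Being invariant, $\Omega$ contains every eigenspace in $E$, with nonzero eigenvalue, of every $S_i$-conjugate of $h_i$. These spaces span $E$, which has no trivial $\s_i$-summand. By convexity $\Omega=E$, and so $E\subset\f$. This completes the induction.

\medskip\noindent
\emph{Step 4: conclusion.} The map $\Pi$ preserves $\f$ and is injective on the sum of the real generalized eigenspaces. Hence $\alpha_i\in\f$ for all $i$, and
\[
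a\in\zeta+(a'+\alpha')+\f .
\]
By Lemma \ref{lem:filtration}, $\ad b$ has imaginary spectrum on $\g/\f$. By (W2), $\f_\C$ then contains the non-imaginary root spaces of $\s'$. So $\s\subset\f$, and $X\in\f$ because $b\in\f$. Thus $\f+\n\supset\g_0$. No $V\in\V$ is bounded, so Proposition \ref{prop:criterion} applies. \qed

\subsection{Proof in case (ii)}
We use the following lifting property.

\begin{prop}\label{prop:lift}
Assume that no nontrivial composition factor of $\n$ is conical. Let \eqref{eq:sys} be bracket generating, with $LM$ dense. Suppose that the stable and unstable subspaces $\n_-,\n_+$ of $\ad b_1|_\n$ generate $\n$ as an ideal of $\g$. If the projection of \eqref{eq:sys} to $G/\overline N$ is small-time controllable, then so is \eqref{eq:sys}.
\end{prop}
\begin{proof}
The hypotheses pass to quotients, and we argue by induction on $\dim G$. We may assume $\n\ne0$. Let $\ii\subset\n$ be a minimal nonzero ideal of $\g$. It is abelian, and we put $I=\exp\ii$. By induction the system is small-time controllable on $G/\overline I$. So every $\A_TI$ is dense, and therefore $(\operatorname{int}\A_T)I=G$ for all $T>0$.

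Given $g_1,\dots,g_r\in G$ and $T>0$, we can thus choose $x_0,\dots,x_r\in\operatorname{int}\A_T$ such that
\[
x_0\cdots x_{j-1}\in g_jI\quad(1\le j\le r),\qquad x_0\cdots x_r=e^v,\quad v\in\ii .
\]
We have no control over $v$. In each of the two cases below, the $g_j$ are chosen independently of $T$ so that its value does not matter.

\emph{Suppose that $\ii$ is not central.} Let $\rho$ be the action of $G$ on $\ii$, and $E=\Span\rho(G)\subset\End\ii$. Under left multiplication, $E$ is a sum of copies of the non-conical module $\ii$. By Lemmas \ref{lem:cone} and \ref{lem:balanced}, no nonzero linear form on $E$ is nonnegative on $\rho(G)$. In particular none is constant on it, so the tangent spaces of $\rho(G)$ span $E$. The additive semigroup generated by $\rho(G)$ then has interior points, and it equals $E$ by Proposition \ref{prop:lawson}.

Choose the $g_j$ so that $\sum_j\rho(g_j^{-1})=0$. The cyclically shifted products are
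\[
x_j\cdots x_r\,x_0\cdots x_{j-1}=\exp\big(\rho(g_j^{-1})v\big),\qquad 1\le j\le r .
\]
Their product is $1$, and it lies in the interior of $\A_{r(r+1)T}$. So the system is small-time locally controllable, and Theorem \ref{thm:local} applies.

\emph{Suppose that $\ii$ is central.} The conjugates of $\li$ span an ideal of codimension at most one, which contains $\n$. Hence some finite product of conjugates of $L$ contains $\exp U$, for a neighbourhood $U$ of $0$ in $\n$. Moreover $\exp\n_\pm\subset L(\exp U)L$, and the conjugates of $\n_\pm$ span $\n$. A connected nilpotent group generated by finitely many one-parameter subgroups is a finite product of these subgroups, as one sees from the dilations of a free nilpotent group. We can therefore choose the $g_j$ so that $N\subset\prod_jg_jLg_j^{-1}$.

Since $I$ is central,
\[
x_0Lx_1L\cdots Lx_r=\Big(\prod_jg_jLg_j^{-1}\Big)e^v\supset I .
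\]
So $\tau\le(r+1)T$ on $I$, and $\tau\le(r+2)T$ on $G=\A_TI$. As $T$ is arbitrary, $\tau\equiv0$.
\end{proof}

Steps 2--4 above, with $\alpha'$ and all $\alpha_i$ equal to zero, apply to the bracket generating system whose drift is $a_0$ and whose control directions are $b$ and a basis of $\n$. Hence the pair $(a_0,b)$ is small-time controllable on $G/\overline N$. Since $\eta_V\le1$ for all $V\in\V$, Lemma \ref{lem:cocycle}(c),(d) gives a generating pair $a\in a_0+\n$, $b_1\in b+\n$.

The element $b_1$ has a non-imaginary eigenvalue on each $V\in\V$. Otherwise, by (W2), $\s$ would act trivially and $X$ by an imaginary scalar, and $V$ would be bounded. Let $\ii$ be the ideal generated by $\n_\pm$. If $\ii\neq\n$, Lemma \ref{lem:cocycle}(c) applied to $\cc+\ii$ makes some $V\in\V$ a quotient of $\n/\ii$. This is impossible, since $b_1$ has imaginary spectrum on $\n/\ii$.

So $\ii=\n$, and in particular $\n\subset\m$. Each simple ideal of $\s$ has a non-imaginary root, so $\s\subset\m$ as well. Thus $\li+\m\supset\g_0$, and Proposition \ref{prop:lift} applies to $(a,b_1)$. \qed

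\subsection{A group with $\nu=1$ and $\kappa=2$}
Let $V$ be the space of real-valued polynomials of bidegree $(2,2)$ in $(z,\bar z)$, where $z\in\C^2$ is a row vector. The group $SL_2(\C)$ acts by $(\rho(g)P)(z)=P(zg)$. This module is absolutely irreducible and conical, of dimension $9$. The group
\[
G=SL_2(\C)\ltimes V^8
\]
is perfect, linear and simply connected. It has $\V=\{V\}$ and $\eta_V=8/9$, so $\nu(G)=1$.

Suppose that a pair $(a,b)$ is small-time controllable on $G$. The cocycles form a space of dimension $17$, on which evaluation at $(a,b)$ is injective. So the subspace $\{c(a):c(b)=0\}$ of $V$ has dimension at least $8$.

Let $J\ne0$ be a complex quadratic form on $\C^2$ invariant under the image of $e^{\R b}$ in $SL_2(\C)$. The subspace above meets the plane spanned by $|J|^2$ and $|z|^4$ nontrivially. It cannot contain the nonnegative polynomial $|J|^2$, by the cone argument of Section \ref{sec:lower}. Hence there is a cocycle with $c(b)=0$ and $c(a)=|z|^4+\lambda|J|^2$, for some $\lambda\in\R$.

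Pick $z_0\ne0$ with $J(z_0)=0$. Let $z(t)=z_0\bar q(t)$, where $\bar q$ is the projection of a trajectory to $SL_2(\C)$. The control does not appear in the derivative of $J(z(t))$, so $|\frac d{dt}J(z)|\le C|z|^2$ with $C$ independent of $u$. By the Cauchy--Schwarz inequality, $\int_0^T|J(z)|^2\le C^2T^2\int_0^T|z|^4$. Formula \eqref{eq:affine} gives
\[
(q(T)\cdot0)(z_0)\ge(1-|\lambda|C^2T^2)\int_0^T|z(t)|^4\,dt\ge0
\]
for all controls and all $T$ below a fixed positive bound. But $(e^{-ta}\cdot0)(z_0)=-t|z_0|^4+O(t^2)$ is negative for small $t>0$. This contradicts small-time controllability. So $\kappa(G)=2$ by Theorem \ref{thm:number}. \qed

\subsection{Proof of Corollary \ref{cor}}
(a) By Theorem \ref{thm:number} we may assume $\nu(G)=1$. If $G$ is solvable, then $\dim_{D_V}V=1$, so $\eta_V\le1$ means that $G$ is multiplicity-free. If $G$ is complex, then $\s$ has no ideal $\sll_2(\R)$. The nontrivial composition factors of $\n$ are complex modules, which are not conical by Lemma \ref{lem:cone}. If $G$ is simple, then $\n=0$, and $\nu(G)=1$ exactly when $G$ is neither compact nor $\widetilde{SL}_2(\R)$. All other connected groups with Lie algebra $\sll_2(\R)$ have finite centre. In each case Theorem \ref{thm:scalar} applies.

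(b) Each listed group has $\nu\ge2$, which proves necessity. Assume that none of them is a quotient of $G$. Then $\nu_{\rm s}=1$. The commutator subgroup of a linear or simply connected group is closed. So $G/[G,G]$ has dimension at most one or is $\T^2$, and $\nu_{\rm ab}\le1$.

Since $\s$ has no compact ideal, a bounded $V\in\V$ would be a plane with an action by rotations. The affine action of a non-coboundary cocycle would then map $G$ onto $SE(2)$. In the same way, a one-dimensional $V\in\V$ would give the affine group of the line. For the remaining modules, $\eta_V=\dim D_V/\dim V\le1$, and the inequality is strict for conical $V$ by Lemma \ref{lem:cone}. So $\nu(G)=1$.

If $G$ is linear, its connected semisimple subgroups have finite centre. If $G$ is simply connected, $\s$ has no ideal $\sll_2(\R)$, since $\widetilde{SL}_2(\R)$ is not a quotient. In both cases Theorem \ref{thm:scalar}(i) gives $\kappa(G)=1$. \qed

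\begin{thebibliography}{99}
\bibitem{Agr} A. Agrachev, \emph{``Good Lie brackets'' for control affine systems}, arXiv:2305.12879.
\bibitem{AC} A. Agrachev and T. Chambrion, \emph{An estimation of the controllability time for single-input systems on compact Lie groups}, ESAIM Control Optim. Calc. Var. 12 (2006).
\bibitem{AKP} A. Agrachev, B. Kazandjian and E. Pozzoli, \emph{Good Lie brackets for classical and quantum harmonic oscillators}, arXiv:2503.11307.
\bibitem{AS} A. Agrachev and Yu. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{BP} K. Beauchard and E. Pozzoli, \emph{Small-time controllability of affine systems and quadratic Lie brackets}, arXiv:2611.02293.
\bibitem{Ber} V. N. Berestovskii, \emph{Homogeneous manifolds with intrinsic metric. I}, Siberian Math. J. 29 (1988).
\bibitem{BJKS} B. Bonnard, V. Jurdjevic, I. Kupka and G. Sallet, \emph{Transitivity of families of invariant vector fields on the semidirect products of Lie groups}, Trans. Amer. Math. Soc. 271 (1982).
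\bibitem{Bor} A. Borel, \emph{Linear Algebraic Groups}, 2nd ed., Springer, 1991.
\bibitem{Gas} W. Gasch\"utz, \emph{Zu einem von B. H. und H. Neumann gestellten Problem}, Math. Nachr. 14 (1955).
\bibitem{HS} G. Hochschild and J.-P. Serre, \emph{Cohomology of Lie algebras}, Ann. of Math. 57 (1953).
\bibitem{JK} V. Jurdjevic and I. Kupka, \emph{Control systems on semi-simple Lie groups and their homogeneous spaces}, Ann. Inst. Fourier 31 (1981), no. 4, 151--179.
\bibitem{KN} S. Kobayashi and K. Nomizu, \emph{Foundations of Differential Geometry}, Vol. I, Interscience, 1963.
\bibitem{Kur} M. Kuranishi, \emph{On everywhere dense imbedding of free groups in Lie groups}, Nagoya Math. J. 2 (1951).
\bibitem{Law} J. D. Lawson, \emph{Maximal subsemigroups of Lie groups that are total}, Proc. Edinburgh Math. Soc. 30 (1987).
\bibitem{Mit} D. Mittenhuber, \emph{Controllability of solvable Lie algebras}, J. Dynam. Control Systems 6 (2000).
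\bibitem{MZ} D. Montgomery and L. Zippin, \emph{Topological Transformation Groups}, Interscience, 1955.
\bibitem{Moo} C. C. Moore, \emph{The Mautner phenomenon for general unitary representations}, Pacific J. Math. 86 (1980).
\bibitem{Sac} Yu. L. Sachkov, \emph{Controllability of right-invariant systems on solvable Lie groups}, J. Dynam. Control Systems 3 (1997).
\bibitem{Vin} E. B. Vinberg, \emph{Invariant convex cones and orderings in Lie groups}, Funct. Anal. Appl. 14 (1980).
\end{thebibliography}
\end{document}
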